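# EM with a Learned Noise Level Solves Mixed Linear Regression from Almost Every Start with O(d) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Expectation-Maximization (EM) algorithm for symmetric two-component Mixed Linear Regression (2MLR) when the noise variance is updated together with the regression parameters. For noiseless data, Luo and Hashemi bound the relative error of a two-phase EM scheme by $O(\sqrt{d/n})$. Existing guarantees for noisy data lose logarithmic factors. Unless the signal-to-noise ratio (SNR) is low, they also require a known variance, and either a warm start, fresh samples, or a bounded SNR.

We prove that with $n\gtrsim d$ samples, reused in every iteration, EM converges from almost every initialization and attains the minimax rate with no logarithmic loss. This holds for all mixing weights and all noise levels, and recovery is exact without noise. When the SNR is at least a constant, logarithmically many iterations suffice from a random start, provided that the largest responses are clipped in a first phase or that the sample is larger by one logarithmic factor. The analysis rests on an identity showing that the variance update always shrinks the component of the natural parameter orthogonal to the truth.

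## 1 Introduction

In the symmetric 2MLR model, a covariate $x\in\mathbb R^d$ and a hidden label $z\in\{1,2\}$ with law $\pi^*$ produce the response

$$y=(-1)^{z+1}\langle x,\theta^*\rangle+\sigma\xi . \tag{1}$$

The task is to estimate $\theta^*$ up to sign, and the mixing weights $\pi^*$, from $n$ unlabeled pairs. The likelihood is not concave, and the usual method for maximizing it is EM [11].

Luo and Hashemi [16] showed that for $\sigma=0$ the population EM iterates lie on a cycloid. Their main finite-sample result, Theorem 5.1 of [16], assumes $n\gtrsim d+\log(1/\delta)$ and an initial correlation with $\theta^*$ of order at least $\sqrt{\log(1/\delta)/n}$. It states that a phase of "Easy EM" followed by standard EM reaches relative error $O(\sqrt{(d+\log(1/\delta))/n})$ in logarithmically many steps. That error does not vanish although the data are noiseless, and noisy data are not covered. The finite-sample theory in the extended version [17] is also noiseless. We remove both limitations by letting EM estimate the variance, even when the true variance is zero.

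**Related Works.** Balakrishnan et al. [2] proved local convergence of EM for 2MLR. Kwon et al. [14] proved global convergence with fresh samples in each iteration. Chen, Yi and Caramanis [9] gave minimax lower bounds in three SNR regimes, and a convex program that attains them up to logarithmic factors.

The closest work is by Kwon, Ho and Caramanis [13], who reuse the sample and assume equal weights. With known variance they attain the minimax rates up to logarithmic factors. Outside the low SNR regime, they need either a warm start, or an Easy EM phase together with bounded SNR and $n\gtrsim d\log^2(n/\delta)$. They also write down the unknown-variance iteration studied here. They analyze it at low SNR from a nearby start and leave the remaining regimes open. Wu and Zhou [20] obtained analogous near-optimal results for Gaussian mixtures.

Noiseless 2MLR is real phase retrieval, and noiseless EM with known variance is alternating minimization [21]. For complex measurements, that method succeeds with $O(d)$ samples after spectral initialization [19], and with $\tilde O(d^{3/2})$ samples from a random start [22]. Random starts have also been analyzed with fresh samples [5], for gradient descent with $d\,\mathrm{polylog}(d)$ samples [7], and for approximate message passing [8]. Specially designed losses have no spurious minima with $O(d)$ noiseless samples [4].

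**Contributions.**

- Under the sample size and initial angle assumed in [16], and with the same order of iterations, we obtain an error that then tends to zero geometrically. The same theorem gives the minimax rate at every positive noise level (Theorem 5.1).
- We show that unmodified unknown-variance EM attains this rate from almost every initialization when $n\gtrsim d$ (Theorem 5.2). This covers the regimes left open in [13].
- We bound the error of the mixing weights with noise, and recover all labels without it (Corollary 5.3).

## 2 Problem Setup

**Notation.** We write $\mathbb P_n$ for the sample average, $\hat\Sigma=\mathbb P_n xx^\top$ and $\hat s^2=\mathbb P_n y^2$. The SNR is $\eta=\|\theta^*\|/\sigma\in[0,\infty]$. For $\delta\in(0,1/2]$ put

$$\epsilon=\sqrt{\frac{d+\log(1/\delta)}{n}},\qquad r=\frac{\|\theta^*\|}{\sqrt{\|\theta^*\|^2+\sigma^2}}\asymp\eta\wedge1 .$$

The error of an estimate $(\theta,v)$ of $(\theta^*,\sigma^2)$ is

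$$D(\theta,v)=\min_\pm\|\theta\mp\theta^*\|+|\sqrt v-\sigma| .$$

A superscript $t$ marks the $t$-th iterate, and a superscript $+$ marks the next iterate. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Assumptions.** We take $d\ge2$, $\sigma\ge0$ and $(\theta^*,\sigma)\ne(0,0)$. The samples are i.i.d. from (1), with $x\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$ and $z$ independent. The weights $\pi^*$ are arbitrary.

**EM Updates.** Given $(\theta,v)$ with $v>0$, the E-step of the equal-weight model computes $\tau=\tanh(y\langle x,\theta\rangle/v)$ for each sample. The M-step returns the minimizer and the minimum value of

$$\theta'\mapsto\mathbb P_n[y^2-2\tau y\langle x,\theta'\rangle+\langle x,\theta'\rangle^2].$$

Explicitly,

$$\theta^+=\hat\Sigma^{-1}\mathbb P_n[\tau yx],\qquad v^+=\mathbb P_ny^2-\langle\theta^+,\hat\Sigma\theta^+\rangle . \tag{2}$$

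Note that $v^+\ge\mathbb P_n(1-\tau^2)y^2>0$. We call (2) a *standard* iteration. A *clipped* iteration is (2) with every $y_i$ replaced by $\operatorname{sgn}(y_i)(|y_i|\wedge\hat s\epsilon^{-1/2})$. Limiting the influence of large responses is a familiar device in phase retrieval [6].

We use equal weights in the E-step whatever $\pi^*$ is. The noiseless update of $\theta$ in [16] likewise does not involve the weights. We estimate them from the current iterate by

$$\pi(1)-\pi(2)=\mathbb P_n\tau/\mathbb P_n\tau^2,\quad\text{projected onto }[-1,1]. \tag{3}$$

For hard labels $\tau=\pm1$, this is the weight update of [16].

**Trajectory-Relevant Quantities.** Both iterations are scale equivariant, and neither changes when a response changes sign. Except in the statements of Theorems 5.1–5.2 and Corollary 5.3, we therefore assume

$$y=\langle x,\theta^*\rangle+\sigma\xi,\qquad\theta^*=r\hat e,\qquad\|\hat e\|=1,\qquad r^2+\sigma^2=1 .$$

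We follow the natural parameter $b=\theta/v=b_1\hat e+b_\perp$, where $b_\perp\perp\hat e$. Let $P$ be the inverse of $p\mapsto p/(1-p^2)$ on $[0,1)$. It is 1-Lipschitz, and $P(\beta)\asymp\beta$ on bounded intervals. Define

$$p=P(|b_1|),\qquad q=\|b_\perp\|,\qquad\alpha=b_1/q,\qquad u=b_\perp/q .$$

The sub-optimality angle of [16] is $\varphi=\arctan|\alpha|$. With $w=yx$ and $G_n(b)=\mathbb P_n[w\tanh\langle w,b\rangle]$, iteration (2) becomes

$$b^+=F_n(b)=\frac{\hat\Sigma^{-1}G_n(b)}{\hat s^2-\langle G_n(b),\hat\Sigma^{-1}G_n(b)\rangle}. \tag{4}$$

The clipped versions are denoted by $\bar G_n$ and $\bar F_n$.

## 3 Population EM Updates

The population versions are $G(b)=\mathbb E[w\tanh\langle w,b\rangle]$ and $F=G/(1-\|G\|^2)$. Set

$$A=\mathbb E[y^2\operatorname{sech}^2\langle w,b\rangle],\qquad R=\mathbb E\big(y\tanh\langle w,b\rangle-\langle x,G(b)\rangle\big)^2 .$$

**Theorem 3.1 (EM Updates across All SNR).** For every $r\in[0,1]$,

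$$F(b)=\kappa\,\big[b+r^2\mu\,b_1\hat e\big],\qquad\kappa=\frac A{A+R}.$$

Here $\kappa$ and $\mu$ are smooth functions of $(b_1,q)\in\mathbb R^2$, even in each variable. Given $B$, there are $c,C>0$ depending only on $B$ such that, for $\|b\|\le B$, their derivatives up to order four are bounded by $C$ and

$$c\le\mu\le C,\qquad c\vee(1-C\|b\|^2)\le\kappa\le1-c\|b\|^2 .$$

That $G(b)$ lies in the span of $b$ and $\theta^*$ is known [14, 16]. The variance update adds the inequality $\kappa<1$.

## 4 Population Level Analysis

Taking components in Theorem 3.1 gives two scalar recursions.

**Corollary 4.1 (Recurrence Relation).** The population iterates satisfy $\tan\varphi^+=(1+r^2\mu)\tan\varphi$ and $q^+=\kappa q$.

The first is the counterpart of the angle recurrence in [16]. The second changes the geometry. The noiseless map in [16] fixes a whole sphere of vectors orthogonal to $\theta^*$, whereas here the only such fixed point is the origin. All trajectories are drawn toward the line through $\theta^*$, and the next result describes the motion near that line.

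**Proposition 4.2 (Motion along the Axis).** Let $\|b\|\le B$ and $b^+=F(b)$. There is a function $m$ such that $m(p)$ lies between $p$ and $r$, and

$$|m(p)-p|\ge c\,p\,|r^2-p^2|,\qquad|p^+-m(p)|\le Cpq^2 .$$

The constants depend only on $B$.

## 5 Finite-sample Level Analysis

Throughout this section, every iteration uses the same sample and $n\ge C(d+\log(1/\delta))$. The constant $C_0$ below is universal.

**Theorem 5.1 (Convergence at Finite-sample Level).**

(a) Suppose $r^2\ge C_0\epsilon$. Start from $\theta^0=\hat s\zeta$ and $v^0=\hat s^2$, where the unit vector $\zeta$ is one of the following:

- (i) uniformly distributed and independent of the sample, in which case put $L=\log(d/\delta)$;
- (ii) deterministic with $\tan\varphi^0\ge Cr^{-2}\sqrt{\log(1/\delta)/n}$, in which case put $L=\log(4/\varphi^0)$.

Run $T_1\ge Cr^{-2}L$ clipped iterations, and continue with standard ones. With probability at least $1-\delta$, for all $t\ge T:=T_1+\lceil Cr^{-2}\log(1/\epsilon)\rceil$,

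$$D(\theta^t,v^t)\le C\,\frac{\sigma\epsilon}{r}+2^{-(t-T)}\|\theta^*\| .$$

(b) In case (i), if also $r^2\ge C\epsilon^2\log(n/\delta)$, the same holds when all iterations are standard.

(c) Suppose $r^2<C_0\epsilon$. With probability at least $1-\delta$, from every initialization and with either kind of iteration, $D(\theta^t,v^t)\le C\sigma\sqrt\epsilon$ for all $t\ge2/\epsilon$.

**Theorem 5.2 (Almost Every Initialization).** With probability at least $1-\delta$ the following holds. For every $v^0>0$ and Lebesgue-almost every $\theta^0$, the standard iterations converge, and their limit satisfies

$$D(\theta^\infty,v^\infty)\le C\sigma\min\{\epsilon/r,\ \sqrt\epsilon\}.$$

**Corollary 5.3 (Mixing Weights and Exact Recovery).** In the setting of Theorem 5.1(a), fix $t$. Let $\bar\pi^*$ equal $\pi^*$, with its entries exchanged if $\langle\theta^t,\theta^*\rangle<0$. Each of the following holds with probability at least $1-2\delta$.

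(a) If $\sigma>0$ and $t\ge T+\log_2(1+\eta/\epsilon)$, the weights (3) satisfy

$$\|\pi^t-\bar\pi^*\|_1\le C\Big\|\tfrac12-\pi^*\Big\|_1\frac\epsilon{r^2}+\frac Cr\sqrt{\frac{\log(1/\delta)}n}.$$

(b) If $\sigma=0$ and $t\ge T+C\log(n/\delta)$, apply one noiseless EM step of [16], that is, (2)–(3) with $\tau=\operatorname{sgn}(y\langle x,\theta^t\rangle)$. It returns exactly $\pm\theta^*$ and the corresponding empirical label frequencies.

For $\sigma=0$ we have $r=1$. The sample size and condition (ii) are then those of Theorem 5.1 in [16], and we may take $T=O(\log\frac n{\log(1/\delta)})$, as there. The relative error $\epsilon$ of that theorem is reached after $\log_2(1/\epsilon)$ more steps, and our bound keeps halving. The deviation bounds of [16] are proved at a fixed $\theta$, while iterates computed from a reused sample depend on that sample. We therefore use uniform bounds throughout, and rely on no finite-sample statement from [16].

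For $\sigma>0$ and $\log(1/\delta)\lesssim d$, the error has order $\sigma\sqrt{d/n}$ at high SNR, $\sigma\eta^{-1}\sqrt{d/n}$ at intermediate SNR, and $\sigma(d/n)^{1/4}$ at low SNR. These are the three minimax lower bounds of [9].

**Proof Sketch of Theorems 5.1 and 5.2.** The following five propositions hold together on an event $\mathcal G$ of probability at least $1-\delta/2$. The first treats a neighborhood of the truth at high SNR, where $b$ can be arbitrarily large.

**Proposition 5.4 (Local Contraction).** There is a universal $\gamma\in(0,1/2)$ with the following property. Let $\mathcal U=\{(\theta,v):D\le\gamma\}$ if $\sigma\le\gamma$, and $\mathcal U=\emptyset$ otherwise. Both kinds of iteration preserve $\mathcal U$. On $\mathcal U$, a standard iteration satisfies $D^+\le D/2+C\sigma\epsilon$.

**Proposition 5.5 (Bounded Iterates).** There is a universal $B\ge3$ such that one iteration of either kind, from any point, ends in $\mathcal U$ or satisfies $\|b^+\|\le B$.

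We fix this $B$ and call $\{\|b\|\le B\}$ *the ball*. There the population picture is accurate.

**Proposition 5.6 (Statistical Error).** Uniformly on the ball,

$$\|F_n-F\|+\|\bar F_n-F\|\le C(\epsilon\|b\|+\epsilon^2),\qquad\nabla G_n\succeq\nabla G-C\epsilon I_d,$$

$$\|\nabla\bar F_n-\nabla F\|\le C\epsilon,\qquad\|\nabla F_n-\nabla F\|\le C\epsilon+C\epsilon^2\log(n/\delta).$$

**Proposition 5.7 (Convergence near the Axis).** Consider any sequence of iterations of either kind, started in the ball.

(a) If $b^0,\dots,b^{t-1}$ lie in the ball, then

$$q^t\le q^0\vee1,\qquad q^t\le C(t^{-1/2}+\sqrt\epsilon),\qquad\|b^t\|\le C(t^{-1/2}+r+\sqrt\epsilon).$$

(b) For each $c_1\in(0,1/2]$ there is $C_1$ with the following property. Suppose $r^2\ge C_1\epsilon$, and $p^{t_1}\ge c_1r$ at some time $t_1\ge C_1r^{-2}$. Then for all $t\ge t_1+C_1r^{-2}\log(1/\epsilon)$, the iterate lies in $\mathcal U$ if $\sigma\le\gamma$, and $D^t\le C_1\epsilon/r$ if $\sigma>\gamma$.

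It remains to show that $p$ reaches order $r$. The initial angle can be much smaller than the statistical error, so comparing one orbit with the population orbit is not enough. We instead compare two orbits of the same empirical map.

**Proposition 5.8 (Separation of Orbits).** There are universal $a\in(0,1/2]$ and $c>0$ with the following property. Let $\Phi\in\{F_n,\bar F_n\}$ satisfy $\|\nabla\Phi-\nabla F\|\le\epsilon_1\le cr^2$ on the ball, and put

$$\mathcal W=\{b:0<q\le2,\ |\alpha|\le a\}.$$

Suppose two orbits of $\Phi$ lie in $\mathcal W$ at times $0,\dots,T_0$, with $\|b^0\|=\|\tilde b^0\|$ and $\|u^0-\tilde u^0\|\le(cr^2/\epsilon_1)|\alpha^0-\tilde\alpha^0|$. Then

$$|\alpha^0-\tilde\alpha^0|\le\exp(-cr^2T_0).$$

The slow starting points thus form an exponentially thin set, which gives Theorem 5.1. The proof uses the classical invariant cone method, and bounding the width of a stuck region through two orbits follows Jin et al. [12]. Theorem 5.2 needs only the lower bound on $\nabla G_n$, which makes every fixed point near the origin unstable. For this reason it requires neither clipping nor an extra logarithm.

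## 6 Conclusion

With the variance update, EM converges globally for 2MLR from a linear number of samples and attains the minimax rate at every noise level. Our results do not concern the fixed-variance iteration from a cold start, or EM with the weights fed back into the E-step. For unclipped EM with $n\asymp d$ we prove convergence, but bounding the number of iterations remains open.

# Appendix

Appendix A collects Gaussian identities and concentration bounds. Appendix B proves the population results, and Appendix C proves the finite-sample results. Throughout, $\epsilon$ is below a sufficiently small universal constant.

## A Lemmas: Expectations and Concentration

**Lemma A.1.**

(a) If $Y\sim\mathcal N(a,v)$ with $v>0$, and $f$ is odd with polynomial growth, then $\mathbb Ef(Y)=\mathbb E[f(Y)\tanh(aY/v)]$. In particular,

$$\mathbb E[Y\tanh(aY/v)]=a,\qquad\mathbb E\tanh(aY/v)=\mathbb E\tanh^2(aY/v).$$

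Now let $Z=gg'$, where $g,g'$ are jointly Gaussian and standard, with correlation $\varrho\in[0,1]$.

(b) Let $\beta\ge0$, and let $f$ be odd and bounded with $f\ge\tanh$ on $[0,\infty)$. Then $\mathbb Ef(\beta Z)\ge c(\beta\wedge1)\varrho$ and $\mathbb E\tanh^2(\beta Z)\ge c(\beta\wedge1)^2$.

(c) $1-(\mathbb E|Z|)^2\ge c(1-\varrho^2)$.

*Proof.* Part (a) follows from $\mathbb E[\operatorname{sgn}Y\mid|Y|]=\tanh(a|Y|/v)$.

For (b), concavity gives $|\tanh\beta Z|\ge(\beta\wedge1)|\tanh Z|$. Also, $\mathbb E\tanh^2Z$ is positive and continuous in $\varrho\in[0,1]$. This proves the second bound. For $\varrho<1$, part (a) applied conditionally on $g'$ gives

$$\mathbb Ef(\beta Z)=\mathbb E\Big[f(\beta Z)\tanh\frac{\varrho Z}{1-\varrho^2}\Big]\ge(\beta\wedge1)\,\varrho\,\mathbb E\tanh^2Z .$$

The case $\varrho=1$ follows by continuity.

For (c), the variables $g-g'$ and $g+g'$ are independent, so $\mathbb E|g^2-g'^2|=\frac4\pi\sqrt{1-\varrho^2}$. Cauchy–Schwarz applied to $(|g|-|g'|)(|g|+|g'|)$ bounds the same quantity by $2\sqrt{1-(\mathbb E|Z|)^2}$. ∎

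Say that $f$ has *type* $(\nu,M)$ if $\mathbb E|f|^j\le j!\,\nu^2M^{j-2}$ for all integers $j\ge2$. Let $N\ge1$. By Bernstein's inequality [3, Theorem 2.10] and a union bound, any $\exp(CNd)$ variables of this type all satisfy

$$|(\mathbb P_n-\mathbb E)f|\le C(\nu\sqrt N\epsilon+MN\epsilon^2) \tag{5}$$

outside an event of probability $2^{-N}\delta/100$. We bound norms of vectors and symmetric matrices through a $1/4$-net of the sphere with at most $9^d$ points.

Put $k=4\sqrt{\log(1/\epsilon)}$ and $J=\mathbf 1\{|y|\vee|\xi|>k\}$, so that $\mathbb EJ\le2\epsilon^8$.

**Lemma A.2.** With probability at least $1-\delta/4$, all of the following hold.

(a) $\|\hat\Sigma-I_d\|+|\hat s^2-1|\le C\epsilon$ and $\max_iy_i^2\le C\log(n/\delta)$.

(b) $\|\mathbb P_nJxx^\top\|+\mathbb P_nJ(1+y^2+\xi^2)\le C\epsilon^2$.

(c) $\|\mathbb P_n\lambda xx^\top\|\le C(\mathbb P_n\lambda^2)^{1/2}+C\epsilon^2\max_i\lambda_i$ for all $\lambda\in[0,\infty)^n$.

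(d) $\mathbb P_n|\langle w,e\rangle|\le\mathbb E|\langle w,e\rangle|+C\sqrt\epsilon$ for all unit vectors $e$.

(e) $\mathbb P_n(1-J)(1+|\xi|)^{20}\le C$, and $\mathbb P_n\{|y|\le s\}\le s+C\epsilon$ for all $s\ge0$.

(f) $|(\mathbb P_n-\mathbb E)\tanh^j\langle w,b\rangle|\le C\epsilon$ for all $b$ and $j=1,2$.

*Proof.* A product of two standard Gaussians has type $(C,C)$. By Cauchy–Schwarz, its product with $J$ has type $(C\epsilon^2,C)$ and mean $O(\epsilon^4)$. So (5) and the Gaussian tail bound give (a) and (b).

A $j\times d$ standard Gaussian matrix has norm above $\sqrt j+\sqrt d+s$ with probability at most $\exp(-s^2/2)$. Take $s^2=2j(2+\log(n/j))+2\log(100/\delta)$, and a union bound over all index sets $\mathcal I$ of each size $j$. This yields

$$\|\mathbb P_n\mathbf 1_{\mathcal I}xx^\top\|\le C\epsilon^2+C(|\mathcal I|/n)^{3/4}\qquad\text{for all }\mathcal I .$$

The set $\{\lambda>s\}$ has relative size at most $1\wedge(\mathbb P_n\lambda^2/s^2)$. Integrating over $0\le s\le\max_i\lambda_i$ proves (c).

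For (d), apply (5) with $N=\log(1/\epsilon)$ on an $\epsilon$-net. Both averages are 2-Lipschitz in $e$ by (a).

The first bound in (e) follows from Hoeffding's inequality, since $(1+k)^{20}\epsilon\le C$. For the remaining bounds, recall that on a class of sets of VC dimension $V$, the uniform deviation is at most $C\sqrt{(V+\log(1/\delta))/n}$ with probability at least $1-\delta/100$ (see [18, Theorem 8.3.23], combined with bounded differences). Intervals give (e). Half-spaces in $w$ give (f), because $\tanh^j$ has total variation 2. ∎

Since $k\le\hat s\epsilon^{-1/2}$, clipping affects only samples with $J=1$. By Lemma A.2(b) and Cauchy–Schwarz,

$$\text{the samples with }J=1\text{ contribute }O(\epsilon^2)\text{ to }G_n(b),\ \bar G_n(b)\text{ and }\mathbb P_ny^2,\text{ uniformly in }b. \tag{6}$$

## B Proofs for Results at the Population Level

### Proof of Theorem 3.1

Let $\psi(s)=\tanh s+s\operatorname{sech}^2s$ and $\Psi=\mathbb E\psi(\langle w,b\rangle)$. Gaussian integration by parts in $x$ gives

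$$G(b)=Ab+r\Psi\hat e .$$

The variable $y\tanh\langle w,b\rangle$ has second moment $1-A$. Its $L^2$ projection onto the linear functions of $x$ is $\langle x,G\rangle$. Hence

$$1-\|G\|^2=A+R,$$

which proves the formula for $F$ with $\mu=\Psi/(rb_1A)$.

Write $r=\sin\vartheta$ and $\sigma=\cos\vartheta$. With independent standard Gaussians $g_1,g_2,g_3$, we can represent

$$y=g_1\sin\vartheta+g_3\cos\vartheta,\qquad\langle x,b\rangle=b_1g_1+qg_2 .$$

Thus $A>0$ and $\Psi$ are smooth functions of $(b_1,q,\vartheta)\in\mathbb R^3$ that do not depend on $d$. They have three symmetries:

- Flipping $g_2$ shows that both are even in $q$.
- Flipping $(g_1,g_3)$ shows that $A$ is even in $b_1$ and $\Psi$ is odd in $b_1$.
- Flipping $g_3$ shows that $\Psi$ is odd in $\vartheta$.

So $\Psi/(b_1\sin\vartheta)$ extends smoothly to $|\vartheta|<\pi$. Compactness gives the derivative bounds, $\mu\le C$ and $\kappa\ge A\ge c$. Evenness and $\kappa(0)=1$ give $\kappa\ge1-C\|b\|^2$. Lemma A.1(b), with $\beta=\|b\|$ and $\varrho=r|b_1|/\|b\|$, gives $\mu\ge c$.

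Finally, $1-\kappa\ge R$. Write $b=\beta e$ with $\|e\|=1$. Then $R/\beta^2$ is the squared $L^2$ distance from

$$f=\beta^{-1}y\tanh(\beta y\langle x,e\rangle)$$

to the span of $g_1,g_2$. At $\beta=0$ define $f=y^2\langle x,e\rangle$. By dominated convergence, this distance is continuous on the compact set of parameters $(\beta,e,\vartheta)\in[0,B]\times S^1\times[0,\pi/2]$. It never vanishes, because $f$ is a nonzero continuous function of $g\in\mathbb R^3$ that is $O(\|g\|^3)$ at the origin, and so is not linear. Hence $R\ge c\beta^2$. ∎

### Proof of Proposition 4.2

We differentiate in the true parameter, as in the sensitivity method of [10]. Let $H(\beta,\varrho)=\mathbb E[Z\tanh\beta Z]$, with $Z$ as in Lemma A.1. For $\beta=p/(1-p^2)$ define $m(p)=H(\beta,r)$.

Then $G(\beta\hat e)=m(p)\hat e$, so $p^+=m(p)$ when $q=0$. The factor $\kappa(1+r^2\mu)$ is smooth and even in $q$. This gives $|p^+-m(p)|\le Cpq^2$.

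Lemma A.1(a) gives $H(\beta,p)=p$. The Gaussian identity $\partial_\varrho\mathbb Ef(g,g')=\mathbb E\,\partial_g\partial_{g'}f$ gives $\partial_\varrho H=\mathbb E\chi(\beta Z)$, where

$$\chi(s)=(1-2s^2\operatorname{sech}^2s)\tanh s+3s\operatorname{sech}^2s .$$

We have $\cosh s>\sqrt2|s|$, and $s\operatorname{sech}s\to0$ at infinity. So $\sup_s2s^2\operatorname{sech}^2s<1$, and $\chi\ge c\tanh$ on $[0,\infty)$. Lemma A.1(b) yields $\partial_\varrho H\ge cp\varrho$. Therefore

$$m(p)-p=\int_p^r\partial_\varrho H\,d\varrho$$

has the sign of $r-p$ and magnitude at least $cp|r^2-p^2|$.

The function $m$ is increasing. It satisfies $m(r)=r$ if $r<1$, and $m<1$ if $r=1$. So $m(p)$ lies between $p$ and $r$. ∎

## C Proofs for Results at the Finite-sample Level

The event $\mathcal G$ is the intersection of the event in Lemma A.2 with the instances of (5) used in C.1 and C.3.

### C.1 Proof of Proposition 5.4

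By symmetry, assume $D=\|\theta-\theta^*\|+|\sqrt v-\sigma|\le\gamma$. For each sample put

$$y^*=\langle x,\theta^*\rangle,\qquad h=|\langle x,\theta-\theta^*\rangle|+|\sqrt v-\sigma|,\qquad\omega=\sigma(1+|\xi|).$$

Let $\tau^*=\tanh(yy^*/\sigma^2)$, with $\tau^*=1$ if $\sigma=0$.

**Step 1: pointwise bounds.** Either $|y|\le2|y-\langle x,\theta\rangle|$, or $y\langle x,\theta\rangle\ge y^2/2$. In the second case $1-\tau\le2\exp(-y^2/v)$. Since $|y-\langle x,\theta\rangle|+\sqrt v\le\omega+h$, both cases give

$$(1-\tau)|y|^j\le C(\omega+h)^j,\qquad(1-\tau^*)|y|^j\le C\omega^j\qquad(1\le j\le5). \tag{7}$$

We claim that

$$|\tau-\tau^*||y|^j\le C(1+|\xi|)^{j+2}h(\sigma+h)^{j-1}\qquad(j=1,2,3). \tag{8}$$

If $h\ge\sigma/2$, this follows from (7). Otherwise, move linearly from $(\theta^*,\sigma)$ to $(\theta,\sqrt v)$. Along this segment the standard deviation is at least $\sigma/2$. Using $1-\tau^2\le2(1-\tau)$, the derivative of $\tau$ has absolute value at most

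$$C(1-\tau)|y|(|y|+\omega)h/\sigma^3 .$$

Applying (7) along the segment bounds the left side of (8) by $Ch\omega^{j+2}/\sigma^3$, as required.

**Step 2: averaging.** Let $f=|\tau-\tau^*||y|$ and

$$\lambda=(1-J)(1+|\xi|)^5\min\{1,(\sigma+h)/|y|\}.$$

When $J=0$, use (8) for two consecutive values of $j$. When $J=1$, use (7). Together with $|y^*|\le|y|+\omega$, this gives

$$f\le C\lambda h+CJ(\omega+h),\qquad f|y^*|\le C\lambda h(\sigma+h)+CJ(\omega+h)^2 .$$

We have $\mathbb P_n(\sigma+h)\le3\gamma$. Splitting at $|y|=\sqrt\gamma$ and using Lemma A.2(e),

$$\mathbb P_n\min\{1,(\sigma+h)/|y|\}\le C(\sqrt\gamma+\epsilon).$$

Cauchy–Schwarz and Lemma A.2(e) then give $\mathbb P_n\lambda^2\le C(\sqrt\gamma+\epsilon)^{1/2}$. With $\iota=\gamma^{1/8}+\epsilon^{1/4}$, Lemma A.2(c) yields

$$\|\mathbb P_n\lambda xx^\top\|+\mathbb P_n\lambda\le C\iota .$$

Also $\mathbb P_nJ(\omega+h)^2\le C\epsilon^2(\sigma+D)^2$ by Lemma A.2(b). By Cauchy–Schwarz,

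$$\|\mathbb P_n(\tau-\tau^*)yx\|\le C(\iota D+\sigma\epsilon),\qquad\mathbb P_nf|y^*|\le C\iota D(\sigma+D)+C\sigma^2\epsilon . \tag{9}$$

**Step 3: the update at the truth.** By Lemma A.1(a) and (7), the variable $\tau^*y-y^*$ has mean zero given $x$ and is bounded by $C\omega$. Likewise,

$$y^2-2\tau^*yy^*+y^{*2}=\sigma^2\xi^2+2(1-\tau^*)yy^*$$

has mean $\sigma^2$ and is bounded by $C\omega^2$. So (5) gives

$$\|\mathbb P_n(\tau^*y-y^*)x\|\le C\sigma\epsilon,\qquad|\mathbb P_n(y^2-2\tau^*yy^*+y^{*2})-\sigma^2|\le C\sigma^2\epsilon . \tag{10}$$

**Step 4: conclusion.** From (2),

$$\theta^+-\theta^*=\hat\Sigma^{-1}\mathbb P_n(\tau y-y^*)x,\qquad v^+=\mathbb P_n(y^2-2\tau yy^*+y^{*2})-\|\hat\Sigma^{1/2}(\theta^+-\theta^*)\|^2 .$$

By (9) and (10),

$$\|\theta^+-\theta^*\|\le C(\iota D+\sigma\epsilon),\qquad|v^+-\sigma^2|\le C\sigma(\iota D+\sigma\epsilon)+C\iota D^2 .$$

The number $s=|\sqrt{v^+}-\sigma|$ satisfies $s(s\vee\sigma)\le|v^+-\sigma^2|$. Hence $D^+\le C\sqrt\iota D+C\sigma\epsilon$. For small $\gamma$ and $\epsilon$ we have $C\sqrt\iota\le1/2$.

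By (6), clipping changes $\theta^+$ and $v^+$ by $O(\epsilon^2)$, and so changes $D^+$ by $O(\epsilon)$. For either iteration, $D^+\le\gamma/2+C\epsilon\le\gamma$. ∎

### C.2 Proof of Proposition 5.5

Write $G_n(b)$, or $\bar G_n(b)$, as $ge$ with $g\ge0$ and $\|e\|=1$. Let $\varrho=|\langle\theta^*,e\rangle|$. By Lemma A.2(d), $g\le\mathbb E|y\langle x,e\rangle|+C\sqrt\epsilon$. Lemma A.1(c) then gives

$$v^+=1-g^2+O(\epsilon)\ge c(1-\varrho^2)-C\sqrt\epsilon .$$

Let $v_0$ be a small constant, and take $\sqrt\epsilon\le v_0$. If $v^+\ge v_0$, then $\|b^+\|\le2/v_0$.

Otherwise $1-\varrho^2\le Cv_0$ and $|1-g|\le Cv_0$. It follows that

$$\sigma^2\le1-\varrho^2\le Cv_0,\qquad\min_\pm\|e\mp\theta^*\|^2\le2(1-\varrho)\le Cv_0,\qquad\|\theta^+-e\|\le Cv_0 .$$

So $\sigma+D^+\le C\sqrt{v_0}\le\gamma$ for a suitable $v_0$, and the iterate lies in $\mathcal U$. ∎

### C.3 Proof of Proposition 5.6

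Let $G_n^\circ(b)=\mathbb P_n[(1-J)w\tanh\langle w,b\rangle]$. We first show that

$$\sup_{\|b\|\le B}\|\nabla G_n^\circ(b)-\nabla G(b)\|\le C\epsilon . \tag{11}$$

For a unit vector $e$, put $f_{b,e}=(1-J)\operatorname{sech}^2(\langle w,b\rangle)\langle w,e\rangle^2$. The function $\operatorname{sech}^2$ is 1-Lipschitz with values in $[0,1]$. For $j\ge2$ this gives

$$|f_{b,e}-f_{b',e}|^j\le\langle w,b-b'\rangle^2y^4k^{2j-4}\langle x,e\rangle^{2j}.$$

By Cauchy–Schwarz, $f_{b,e}-f_{b',e}$ has type $(C\|b-b'\|,Ck^2)$. Similarly, $f_{0,e}$ has type $(C,Ck^2)$.

Choose $B2^{-N}$-nets of the ball with at most $(3\cdot2^N)^d$ points, for $N=0,\dots,N_*$. The first net is $\{0\}$, and $N_*=O(\log(1/\epsilon))$ is the first level with mesh at most $\epsilon^2$. Apply (5) to $f_{0,e}$, and to the increments between points of consecutive nets at distance at most $3B2^{-N}$. Summing along chains, the deviation of $\nabla G_n^\circ$ from its mean on the finest net is at most

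$$C(\epsilon+k^2\epsilon^2)+C\sum_{N=1}^{N_*}\big(2^{-N}\sqrt N\epsilon+k^2N\epsilon^2\big)\le C\epsilon .$$

If $\|b-b'\|\le\epsilon^2$, apply Lemma A.2(c) with $\lambda=k^2\min\{1,k|\langle x,b-b'\rangle|\}$. This gives

$$\|\nabla G_n^\circ(b)-\nabla G_n^\circ(b')\|\le Ck^3\epsilon^2\le C\epsilon .$$

Finally, $\nabla G$ is $C$-Lipschitz and $\|\mathbb E\nabla G_n^\circ-\nabla G\|\le C\epsilon^4$. This proves (11).

Integrating (11) from $0$ and using (6),

$$\|G_n-G\|+\|\bar G_n-G\|\le C(\epsilon\|b\|+\epsilon^2).$$

The matrix $\nabla G_n-\nabla G_n^\circ$ is positive semidefinite, which gives the lower bound on $\nabla G_n$. By Lemma A.2(b), its norm is at most $C\epsilon^2\max_iy_i^2\le C\epsilon^2\log(n/\delta)$. The squared clipped responses are at most $2/\epsilon$, so the same argument gives $\|\nabla\bar G_n-\nabla G_n^\circ\|\le C\epsilon$.

On the ball, $1-\|G\|^2\ge A\ge c$. Consider the map

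$$(g,\Sigma,s^2)\mapsto\frac{\Sigma^{-1}g}{s^2-\langle g,\Sigma^{-1}g\rangle}$$

near $(G(b),I_d,1)$. This map and its $g$-derivative are bounded and Lipschitz with universal constants, and its derivative in $(\Sigma,s^2)$ is $O(\|g\|)$. Since $\|G(b)\|\le C\|b\|$, the remaining claims follow from (4) and the chain rule. ∎

### C.4 Proof of Proposition 5.7

(a) Theorem 3.1 and Proposition 5.6 give

$$q^+\le(1-c\|b\|^2)q+C\epsilon\|b\|+C\epsilon^2,\qquad\|b^+\|\le(1-c\|b\|^2+Cr^2+C\epsilon)\|b\|+C\epsilon^2 .$$

Let $q_*$ be a large constant multiple of $\sqrt\epsilon$. If $q\ge q_*$, then $\|b\|\ge q$ implies $q^+\le q-cq^3$. If $q<q_*$, then $q^+\le2q_*\le1$.

Thus $q^{-2}$ increases by at least $c$ per step until $q<q_*$, and afterwards $q\le2q_*$. This proves both bounds on $q^t$. The same argument applies to $\|b\|$, with threshold $C(r+\sqrt\epsilon)$.

(b) Since $\mathcal U$ is invariant, it suffices to consider times before the orbit enters $\mathcal U$. By Proposition 5.5, the orbit is then in the ball. By (a), $q^2+\epsilon\le Cr^2/C_1$ from time $t_1$ on.

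Suppose $p\ge c_1r$. For large $C_1$ we have $q\vee\epsilon\le p$, and so $p\le\|b\|\le Cp$. Theorem 3.1 and Propositions 4.2 and 5.6 give

$$q^+\le(1-cp^2)q+C\epsilon p,\qquad|p^+-m(p)|\le Cp(q^2+\epsilon). \tag{12}$$

If $p\le3r/4$, then $m(p)\ge p+cpr^2$, so $p^+\ge p$. If $p>3r/4$, then $m(p)\ge3r/4$, so $p^+\ge r/2$. Hence the bound $p\ge c_1r$ persists.

In the rest of this proof, constants may depend on $c_1$ but not on $C_1$. By (12), the positive part of $q-C\epsilon/r$ contracts by a factor $1-cr^2$ per step. After $Cr^{-2}\log(1/\epsilon)$ steps we have $q\le C\epsilon/r$, and so $q^2\le\epsilon$. From then on, (12) and Proposition 4.2 give

$$|p^+-r|\le(1-cpr)|p-r|+C\epsilon p .$$

After another $Cr^{-2}\log(1/\epsilon)$ steps, the same reasoning gives $|p-r|\le C\epsilon/r$.

By (2), $v+v^2\langle b,\hat\Sigma b\rangle=1+O(\epsilon)$, so $v+v^2b_1^2=1+O(\epsilon)$. The left side has slope at least 1 in $v\ge0$, and it equals 1 at $v=1-p^2$. Hence $v=1-p^2+O(\epsilon)$. It follows that

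$$|v-\sigma^2|\le C\epsilon,\qquad\min_\pm\|vb\mp\theta^*\|\le C\epsilon/r .$$

If $\sigma>\gamma$, this gives $D\le C\epsilon/r$. If $\sigma\le\gamma$, it gives $D\le C\sqrt\epsilon\le\gamma$, because $\epsilon\le1/C_1$. ∎

### C.5 Proof of Proposition 5.8

**Step 1: coordinates.** Write

$$\Phi(b)=\kappa\,[b+r^2\mu b_1\hat e+E(b)]. \tag{13}$$

Then $E(0)=0$, and $E$ is $C\epsilon_1$-Lipschitz on the ball. With $\ell=\log q$, the set $\mathcal W$ is a product in the coordinates $(\alpha,\ell,u)$.

The function $\mathcal E=q^{-1}E(q(\alpha\hat e+u))$ has norm at most $C\epsilon_1$, and is $C\epsilon_1$-Lipschitz in $\alpha$ and $u$. The same holds in $\ell$, since $\partial_\ell\mathcal E=\nabla E\,(\alpha\hat e+u)-\mathcal E$. From (13),

$$\alpha^+=\frac{(1+r^2\mu)\alpha+\mathcal E_1}{\|u+\mathcal E_\perp\|},\qquad\ell^+=\ell+\log\kappa+\log\|u+\mathcal E_\perp\|,\qquad u^+=\frac{u+\mathcal E_\perp}{\|u+\mathcal E_\perp\|}.$$

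The quantity $\|u+\mathcal E_\perp\|^2-1=2\langle u,\mathcal E_\perp\rangle+\|\mathcal E_\perp\|^2$ has size and Lipschitz constant $O(\epsilon_1)$. Therefore

$$\alpha^+=(1+r^2\mu)\alpha+R_1,\qquad\ell^+=\ell+\log\kappa+R_2,\qquad u^+=u+R_3,$$

where each $R_j$ is $C\epsilon_1$-Lipschitz.

**Step 2: the radial direction.** By Theorem 3.1, $\log\kappa=-Q(b_1,q)+O(\|b\|^4)$ for a quadratic form $Q\ge c\|b\|^2$, and $\partial_\ell\log\kappa=-2Q+O(\|b\|^4)$. So there is a universal $q_0>0$ such that, for $q\le q_0$ and $|\alpha|\le1$,

$$-1\le\partial_\ell\log\kappa\le-c\|b\|^2,\qquad|\partial_\alpha\log\kappa|\le C|\alpha|\|b\|^2 .$$

The last bound uses evenness in $b_1$.

For small $a$, the map $(\alpha,\ell)\mapsto\ell+\log\kappa$ is therefore 1-Lipschitz in the maximum norm on $\mathcal W\cap\{q\le q_0\}$. On all of $\mathcal W$ it is $C_2$-Lipschitz for some $C_2\ge1$. By Proposition 5.7(a), both orbits have $q\le q_0$ from a universal time $t_0$ on. Neither $C_2$ nor $t_0$ depends on $a$.

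**Step 3: an invariant cone.** Let $\Delta_\alpha^t,\Delta_\ell^t,\Delta_u^t$ be the distances between the two orbits in the three coordinates. Let $c_\mu$ be the lower bound on $\mu$, and put

$$\lambda=c_\mu r^2/4,\qquad\Gamma_t=C_2^{t\wedge t_0},\qquad\Lambda=cr^2/\epsilon_1\ge1 .$$

We show by induction that

$$\Delta_\ell^t\le\Gamma_t\Delta_\alpha^t,\qquad\Delta_u^t\le\Lambda\Delta_\alpha^t .$$

At $t=0$ this follows from the hypotheses, since $\ell=\log\|b\|-\frac12\log(1+\alpha^2)$.

Assume it at a time $t<T_0$. The difference between the two values of $\mu$ contributes at most $Car^2(1+\Gamma_{t_0})\Delta_\alpha^t$ to $\Delta_\alpha^{t+1}$. Each $R_j$ differs between the orbits by at most $C\epsilon_1(1+\Gamma_{t_0}+\Lambda)\Delta_\alpha^t$. For small $a$ and $c$, both quantities are at most $\lambda\Delta_\alpha^t$. Hence

$$\Delta_\alpha^{t+1}\ge(1+2\lambda)\Delta_\alpha^t,\qquad\Delta_\ell^{t+1}\le(\Gamma_{t+1}+\lambda)\Delta_\alpha^t,\qquad\Delta_u^{t+1}\le(\Lambda+\lambda)\Delta_\alpha^t .$$

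This closes the induction. Finally, $(1+2\lambda)^{T_0}\Delta_\alpha^0\le\Delta_\alpha^{T_0}\le2a\le1$. ∎

### C.6 Proof of Theorem 5.1

For (a), take $\Phi=\bar F_n$ and $\epsilon_1=C\epsilon$. For (b), take $\Phi=F_n$ and $\epsilon_1=C\epsilon+C\epsilon^2\log(n/\delta)$. In both cases the hypotheses make $\epsilon_1/r^2$ as small a constant as we need. On $\mathcal G$ we have $\|b^0\|=1/\hat s\in[1/2,2]$.

**Stage 1: leaving $\mathcal W$.** Let $T_0=\lceil Cr^{-2}L\rceil$. Call a start *slow* if its orbit lies in $\mathcal W$ at times $0,\dots,T_0$.

In case (i), condition on a sample in $\mathcal G$ and on $u^0$. By Proposition 5.8, the slow values of $\alpha^0$ form a set of diameter at most $\exp(-cr^2T_0)$. The conditional density of $\alpha^0$ is proportional to $(1+\alpha^2)^{-d/2}$ and is at most $\sqrt d$. So the start is slow with probability at most $\delta/4$.

In case (ii), there is nothing to prove if $|\alpha^0|>a$. Otherwise, note that the law of the sample is invariant, and the algorithm is equivariant, under orthogonal maps fixing $\hat e$. The probability of the theorem's conclusion thus does not depend on $u^0$. We may therefore take $u^0$ uniform and independent of the sample.

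Condition on a sample in $\mathcal G$, and let $\mathcal S$ be the set of slow $u^0$. Since $\Phi$ is odd, the start $(-\alpha^0,-u')$ is slow for every $u'\in\mathcal S$. We have $\exp(-cr^2T_0)<2|\alpha^0|$, so Proposition 5.8 forces

$$\|u+u'\|>2\varrho\quad\text{for all }u,u'\in\mathcal S,\qquad\varrho:=cr^2|\alpha^0|/\epsilon_1 .$$

By (ii), $\varrho^2$ is at least a large constant times $\log(1/\delta)/(d+\log(1/\delta))$.

If $\log(1/\delta)\ge d$, then $\varrho>1$ and $\mathcal S$ is empty. Otherwise, suppose $\mathcal S$ is nonempty. The function $\operatorname{dist}(u,-\mathcal S)-\operatorname{dist}(u,\mathcal S)$ is odd, 2-Lipschitz, and at least $2\varrho$ on $\mathcal S$. Concentration of Lipschitz functions on the sphere [18, Theorem 5.1.4] bounds the measure of $\mathcal S$ by $2\exp(-cd\varrho^2)\le\delta/4$.

From now on, assume that $\mathcal G$ holds and that the start is not slow.

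**Stage 2: growth of $|b_1|$.** Until it enters $\mathcal U$, the orbit stays in the ball. By (13), $\|b^+\|\ge\kappa(1-C\epsilon_1)\|b\|$. Use $\kappa\ge1-C\|b\|^2$ when $\|b\|$ is below a small multiple of $r$, and $\kappa\ge c$ otherwise. This gives

$$\|b^+\|\ge\min\{\exp(-r^2)\|b\|,\ cr\}.$$

Also $q^t\le2$ by Proposition 5.7(a). So at its first time outside $\mathcal W$, the orbit lies in the cone $\mathcal K=\{|b_1|\ge aq\}$, with $|b_1|\ge cr\exp(-r^2T_0)$.

In $\mathcal K$ we have $\|b\|\le C|b_1|$. Then (13) gives

$$|b_1^+|\ge\kappa(1+cr^2)|b_1|,\qquad aq^+\le\kappa(1+C\epsilon_1)|b_1| .$$

Thus the orbit remains in $\mathcal K$. The same two bounds on $\kappa$ give

$$|b_1^+|\ge\min\{(1+cr^2)|b_1|,\ cr\}.$$

Since $T_1\ge C(T_0+r^{-2})$, at time $T_1$ the iterate either lies in $\mathcal U$ or satisfies $p\ge c_1r$, for a universal $c_1$.

**Stage 3: convergence.** If the iterate is not yet in $\mathcal U$, apply Proposition 5.7(b) with $t_1=T_1$.

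When $\sigma>\gamma$, we get $D^t\le C\epsilon/r\le C\sigma\epsilon/r$ for all $t\ge T$. When $\sigma\le\gamma$, the iterate at time $T$ lies in $\mathcal U$. Proposition 5.4 then gives $D^t\le2^{-(t-T)}\gamma+C\sigma\epsilon$, and $\gamma\le r$. This proves (a) and (b).

**Low SNR.** In (c) we have $\sigma^2\ge1/2$, so $\mathcal U$ is empty and $b^t$ lies in the ball for $t\ge1$. By Proposition 5.7(a), $\|b^t\|\le C\sqrt\epsilon$ for $t\ge2/\epsilon$. Hence $\|\theta^t\|+\|\theta^*\|\le C\sqrt\epsilon$, and (2) gives $|v^t-\sigma^2|\le C\epsilon$. ∎

### C.7 Proof of Theorem 5.2

We use two published results.

- **[1, Theorem 3.2].** Let $\mathcal L$ be real analytic on $\mathbb R^d$. Suppose a bounded sequence satisfies $\mathcal L(b^t)-\mathcal L(b^{t+1})\ge c'\|\nabla\mathcal L(b^t)\|\|b^{t+1}-b^t\|$ for some $c'>0$. Suppose also that $b^{t+1}=b^t$ whenever $\mathcal L(b^{t+1})=\mathcal L(b^t)$. Then the sequence converges.
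- **[15, Theorem 2].** Let $\Phi:\mathbb R^d\to\mathbb R^d$ be $C^1$ with everywhere invertible Jacobian. Call a fixed point *unstable* if the Jacobian there has an eigenvalue of modulus above 1. The starting points whose orbits converge to an unstable fixed point form a null set.

Work on $\mathcal G$, and on the almost sure event that all $y_i\ne0$.

**Step 1: bounded orbits converge.** Define

$$U(b)=\mathbb P_n\log\cosh\langle w,b\rangle,\qquad V(g)=-\tfrac12\log\big(\hat s^2-\langle g,\hat\Sigma^{-1}g\rangle\big).$$

Then $F_n=\nabla V\circ\nabla U$. Both Hessians are positive definite, so $\nabla F_n$ is invertible everywhere. The map $\nabla V$ is an analytic diffeomorphism from an open ellipsoid onto $\mathbb R^d$. The convex conjugate $V^*$ is therefore analytic, with positive definite Hessian.

Let $\mathcal L=V^*-U$. The iteration reads $\nabla V^*(b^+)=\nabla U(b)$. On any bounded set, convexity of $U$ gives

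$$\mathcal L(b)-\mathcal L(b^+)\ge V^*(b)-V^*(b^+)-\langle\nabla V^*(b^+),b-b^+\rangle\ge c'\|b-b^+\|^2 .$$

Also $\|\nabla\mathcal L(b)\|=\|\nabla V^*(b)-\nabla V^*(b^+)\|\le C'\|b-b^+\|$. Here $c'$ and $C'$ may depend on the set and the sample. By [1], every bounded orbit $b^t$ converges, and then so does $(\theta^t,v^t)$.

If $r^2<C_0\epsilon$, all orbits are bounded, and Theorem 5.1(c) finishes the proof. Assume now that $r^2\ge C_0\epsilon$.

**Step 2: fixed points near the origin are unstable.** We have $\mathbb E\langle w,\hat e\rangle^2=1+2r^2$ and $\operatorname{sech}^2s\ge1-s^2$. Proposition 5.6 therefore gives

$$\langle\hat e,\nabla^2U(b)\hat e\rangle\ge1+2r^2-C\|b\|^2-C\epsilon .$$

Moreover, $\nabla^2V\succeq\hat\Sigma^{-1}/\hat s^2\succeq(1-C\epsilon)I_d$. The largest eigenvalue of $\nabla F_n$ is at least $\lambda_{\min}(\nabla^2V)\lambda_{\max}(\nabla^2U)$. It thus exceeds 1 whenever $\|b\|\le c_2r$, for a universal $c_2$. By [15], only a null set of starts converges to such a point. Discard this set.

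**Step 3: the remaining orbits.** Suppose an orbit never enters $\mathcal U$. It then lies in the ball for $t\ge1$, so it converges, and its limit has norm above $c_2r$. By Proposition 5.7(a), the limit has $q\le C\sqrt\epsilon\le c_2r/2$. Hence $p^t\ge cr$ for all large $t$. Proposition 5.7(b) shows that $\sigma>\gamma$ and $D^\infty\le C\sigma\epsilon/r$.

Suppose instead that the orbit enters $\mathcal U$. Then $\limsup_tD^t\le C\sigma\epsilon$ by Proposition 5.4, whose proof also shows that the orbit stays near the same one of $\pm\theta^*$. If $\sigma=0$, it converges to that point. If $\sigma>0$, then eventually $v^t\ge\sigma^2/4$, so $b^t$ is bounded and converges by Step 1. ∎

### C.8 Proof of Corollary 5.3

Let $\varsigma_i=(-1)^{z_i+1}$. In our normalization the observed responses are $\varsigma_iy_i$. The signs $\varsigma_i$ are independent of all $(x_j,y_j)$ and of $\zeta$, and hence of the iterates. By symmetry, assume $\langle\theta^t,\theta^*\rangle\ge0$.

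(a) Theorem 5.1 gives $D^t\le C\sigma\epsilon/r$, with a constant that does not depend on $C_0$. For large $C_0$ this is at most $\sigma r/2$. Then $r/5\le\|b^t\|\le6r/\sigma^2$, and so $\|b^t\|\wedge1\asymp r$.

Put $\tau=\tanh\langle w,b^t\rangle$ and $m^*=\pi^*(1)-\pi^*(2)$. The error $\|\pi^t-\pi^*\|_1$ is at most

$$\frac{|\mathbb P_n(\varsigma-m^*)\tau|}{\mathbb P_n\tau^2}+|m^*|\,\frac{|\mathbb P_n(\tau-\tau^2)|}{\mathbb P_n\tau^2}. \tag{14}$$

Lemmas A.1(b) and A.2(f) give $\mathbb P_n\tau^2\ge cr^2$. By Hoeffding's inequality over the signs, the first term of (14) is at most $Cr^{-1}\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta/2$.

For the second term, hold $(\theta^t,v^t)$ fixed. Let $\mathbb Q$ be the law under which $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(\langle x,\theta^t\rangle,v^t)$. By Lemma A.1(a), $f=\tau-\tau^2$ has mean zero under $\mathbb Q$.

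The Kullback–Leibler divergence of $\mathbb Q$ from the true law is at most $C(D^t/\sigma)^2\le C\epsilon^2/r^2$, and it bounds the squared Hellinger distance. Under both laws, $f$ has second moment at most $C(\|b^t\|\wedge1)^2\le Cr^2$. Cauchy–Schwarz gives

$$|\mathbb Ef|=|\mathbb Ef-\mathbb E_{\mathbb Q}f|\le C(\epsilon/r)\,r=C\epsilon .$$

By Lemma A.2(f), $|\mathbb P_nf|\le C\epsilon$ as well. Since $|m^*|=\|\frac12-\pi^*\|_1$, the claim follows.

(b) With probability at least $1-\delta/2$, $\min_i|y_i|\ge\delta/(2n)$. By Lemma A.2(a), $\max_i\|x_i\|\le\sqrt{2n}$. For the stated $t$, Theorem 5.1 gives $|\langle x_i,\theta^t-\theta^*\rangle|<|y_i|$ for every $i$. The hard labels therefore equal $\varsigma_i$. The M-step returns $\theta^*$, and (3) returns $\mathbb P_n\varsigma$. ∎
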